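\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}

\title{\bf An elementary proof of consistency for compressed spectral screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed spectral screening locates the variables on which two $p\times p$ covariance matrices differ, using only a random subset of the entries of the estimated difference. Li, Tang and Chatrath bounded the number of variables it misses by combining two eigenvector perturbation theorems with three concentration results. We give a short proof that quotes none of these. It assumes sub-Gaussian coordinates, their incoherence condition, a sampling rate of at least $\log p/p$, and the signal condition of their strong consistency theorem, on which their proof of the compressed bound also relies. In their regime $n_1,n_2\le p$, one inequality yields both of their theorems, with the factor $n_1+n_2$ in the bound reduced to $\log p$. The compressed theorem as printed omits the signal condition and assumes sub-Gaussian tails in every direction. We prove that form in full too. It turns out to hold trivially, while under coordinatewise tails alone it is false.
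\end{abstract}

\section{Introduction}

\subsection{Spectral screening and its analysis}

Two populations may share most of their covariance structure and differ only within a block of variables, such as a module of genes. The spectrum of the difference of the covariance matrices carries information about this block. \citet{zhu} used it to test whether a difference exists. \citet{ltc}, henceforth LTC, used it to find the block, in a manner related to the core identification method of \citet{miao}. They rank the variables by the row norms of the leading eigenvectors, and they save computation by evaluating only a random subset of the matrix entries. Their Theorem~1 gives exact separation when all entries are used. Their main result, Theorem~2, bounds the number of variables missed after subsampling. Our references to their statements are to the arXiv version.

The only proof of this result known to us is the original one, which has two stages. The first compares the population and sample eigenvectors row by row, using the two-to-infinity perturbation theorem of \citet{cape} and an entrywise bound of \citet{ravikumar}. The second compares the sample and subsampled eigenvectors by the Davis--Kahan theorem \citep{yu}. It needs an eigengap for the sample matrix, obtained from spectral norm concentration of sample covariances \citep{vershynin}. It also needs a sampling lemma of \citet{llz}, which rests on the spectral bound for sparse random graphs of \citet{lei}. Other row-wise perturbation theorems are available \citep{abbe,damle}, with proofs by leave-one-out arguments or Newton iteration. Merging the two stages into one use of Davis--Kahan would add the estimation error to the final bound, and so give a weaker result.

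Our proof has one stage. Screening needs only that the differential rows be longer than the other rows, and this can be read from the eigenvalue equation without bounding a distance between eigenvectors. The resulting inequality (Lemma~\ref{lem:rows}) replaces both perturbation theorems and makes the sample eigengap unnecessary. Its two probabilistic inputs take one paragraph each. Beyond basic linear algebra, we use only the Cauchy--Schwarz and Markov inequalities.

The ingredients have precedents. The identity we start from appears in Remark~3.2 of \citet{cape}, and aligning eigenvectors by a matrix that need not be orthogonal is familiar in factor analysis \citep{bai}. The pairing of missed variables with false selections is taken from LTC. Lemma~\ref{lem:entry} is the classical Bernstein argument. Lemma~\ref{lem:sample} is a crude form of the walk counting of \citet{furedi}, whose bound was applied to entry sampling by \citet{achlioptas}. Its conclusion is known, and also follows from the matrix Bernstein inequality \citep{tropp}.

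\subsection{The statement to be proved}

Theorem~2 of LTC can be read in two ways, and we prove both.

As printed, it assumes that every unit linear combination of the variables is sub-Gaussian with parameter $\sigma$. This caps the eigenvalues of the difference matrix at $2\sigma^2$. With the constant $C=2$, the bound is then at least the total number of differential variables. The printed theorem follows in three lines, but it says nothing about the algorithm.

The substantive reading comes from the proof and the worked example in LTC. There $\sigma$ controls only single coordinates, so the eigenvalues may be much larger than $\sigma^2$. The proof also invokes the conclusion of their Theorem~1, and therefore needs its signal condition, although Theorem~2 does not list it. Most of this paper concerns this second reading. A counterexample shows that here the signal condition cannot be exchanged for the printed side conditions.

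\paragraph{Organization of the paper.} Section~\ref{sec:method} recalls the procedure and explains the idea of the proof. The theorems are stated in Section~\ref{sec:theory} and their scope is discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:proofs} contains the complete proofs. Appendix~\ref{app:examples} gives two examples about the hypotheses, on which the proofs do not depend.

\section{Methodology}\label{sec:method}

\paragraph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. A matrix $M$ has $i$th row $M_{i\cdot}$, Frobenius norm $\norm{M}_F$ and largest absolute entry $\norm{M}_{\max}$. The entrywise product is denoted by $\circ$. Throughout, $p\ge2$.

The data are two samples $x_1,\dots,x_{n_1}$ and $y_1,\dots,y_{n_2}$ in $\bR^p$, with covariance matrices $\Sigma_1$ and $\Sigma_2$. Put $n=\min(n_1,n_2)$, $D=\Sigma_1-\Sigma_2$ and $\hat D=\hat\Sigma_1-\hat\Sigma_2$. The sample covariance $\hat\Sigma_a$ may be centered at the true mean or at the sample mean, with divisor $n_a$ or $n_a-1$.

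\subsection{Spectral screening and random sampling}

Let $K$ be the rank of $D$. A \emph{leading eigenvector matrix} of a symmetric $p\times p$ matrix has as its columns $K$ orthonormal eigenvectors, belonging to the $K$ eigenvalues of largest modulus. The complete procedure takes such a matrix $\hat U$ for $\hat D$ and gives variable $i$ the score $\norm{\hat U_{i\cdot}}$. These are the scores in the theorems of LTC.

The compressed procedure does the same with a leading eigenvector matrix $\tilde U$ of
\[
\tilde D=\rho^{-1}\hat D\circ\Omega .
\]
Here $\Omega$ is symmetric and independent of the data, with independent Bernoulli$(\rho)$ entries above the diagonal. The algorithm of LTC sets $\Omega_{ii}=0$. Our proofs allow any $\Omega_{ii}\in\{0,1\}$.

\subsection{Scores from the eigenvalue equation}

Write $D=U\Lambda U^T$ with $U\in\bR^{p\times K}$. If $(D+E)V=V\Theta$ and $\Theta$ is invertible, then
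\begin{equation}\label{eq:identity}
V=UH+R,\qquad H=\Lambda U^TV\Theta^{-1},\qquad R=EV\Theta^{-1}.
\end{equation}
When $U$ and $V$ have $K$ orthonormal columns and $R$ is small, the square matrix $H$ cannot shrink any vector much. So $UH$ has long rows where $U$ does and zero rows where $U$ does. The error $E$ has two parts. The estimation error is small in every row, and only reduces the margin between the two groups of scores. The sampling error is small in spectral norm, and can overturn that margin in only a few rows.

\section{Theoretical properties}\label{sec:theory}

We begin with the distribution of the data.

\begin{ass}\label{ass:model}
Within each sample the observations are i.i.d.\ with mean zero. Every coordinate $\xi$ of $x_1$ or $y_1$ satisfies $\p(|\xi|>t)\le 2e^{-t^2/\sigma^2}$ for all $t>0$.
\end{ass}

LTC require this tail bound for $\xi=v^Tx_1$ and $\xi=v^Ty_1$ and every unit vector $v$. We call their stronger requirement the \emph{directional form} of Assumption~\ref{ass:model}. The next two assumptions are also theirs, except that we omit their upper bound on the row norms.

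\begin{ass}\label{ass:difference}
$D=U\Lambda U^T$, where $U\in\bR^{p\times K}$ has orthonormal columns and $\Lambda$ is diagonal with entries satisfying $|\lambda_1|\ge\dots\ge|\lambda_K|>0$. The nonzero rows of $U$ are the first $m$, and $m<p$.
\end{ass}

\begin{ass}[Constrained incoherence]\label{ass:incoherence}
For some $\mu\ge1$, every $i\le m$ satisfies $\norm{U_{i\cdot}}^2\ge K/(\mu m)$.
\end{ass}

Variables $1,\dots,m$ are called differential and the others null. Put
\[
\lambda=|\lambda_K|,\qquad \Delta=\tfrac14\min_{i\le m}\norm{U_{i\cdot}} .
\]

\begin{thm}[Strong consistency]\label{thm:strong}
Let $c>0$ and $\ell\ge\log p$. Suppose that Assumptions~\ref{ass:model}--\ref{ass:incoherence} hold and that
\begin{equation}\label{eq:signal}
\lambda\ge 480\sqrt{\mu(c+5)}\;\sigma^2p\sqrt{\ell/n}.
\end{equation}
Then, with probability at least $1-e^{-c\ell}$,
\[
\min_{i\le m}\norm{\hat U_{i\cdot}}>\max_{j>m}\norm{\hat U_{j\cdot}}+2\Delta .
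\]
\end{thm}

For $\ell=\log p$, \eqref{eq:signal} is the signal condition of LTC with an explicit constant. In their standing regime $n\le p$ we have $p^{-c}\le n^{-c}$, so this gives their Theorem~1. For $n>p$, the choice $\ell=\log n$ gives failure probability $n^{-c}$. Some such change is unavoidable when $n$ is arbitrarily large relative to $p$ (Appendix~\ref{app:examples}).

For the compressed procedure we use the error measure of LTC.

\begin{defi}
For $V\in\bR^{p\times K}$, select the $m$ rows of largest norm, breaking ties in any way. The confusion count $q_V$ is the number of differential variables that are not selected.
\end{defi}

Let $\tau(\Sigma)=\tr(\Sigma)/\norm{\Sigma}$. Theorem~2 of LTC assumes the directional form of Assumption~\ref{ass:model}, Assumptions~\ref{ass:difference} and~\ref{ass:incoherence}, $\rho\ge\log p/p$, and the side conditions
\begin{equation}\label{eq:side}
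\tau(\Sigma_a)\log p<n_a\quad(a=1,2),\qquad
\lambda>C_1\sum_{a=1}^2\norm{\Sigma_a}\sqrt{\frac{\tau(\Sigma_a)\log p+\log n_a}{n_a}} .
\end{equation}
Its conclusion is that, for large $n$ and with probability at least $1-4n^{-c}-p^{-c}$,
\begin{equation}\label{eq:ltc}
q_{\tilde U}\le C\sigma^4\frac{p(n_1+n_2)}{\rho K\lambda^2}\,m .
\end{equation}
Part (a) below contains this printed statement, and part (b) is the substantive version. Neither needs \eqref{eq:side}.

\begin{thm}[Weak consistency]\label{thm:weak}
Suppose that Assumptions~\ref{ass:model}--\ref{ass:incoherence} hold and that $\log p/p\le\rho\le1$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{ass:model} holds in its directional form, then \eqref{eq:ltc} holds surely with $C=2$.
\item[(b)] Let $c>0$, $\ell\ge\log p$ and $C=450^2(c+1)^2\mu$. If \eqref{eq:signal} holds, then with probability at least $1-e^{-c\ell}-p^{-c}$,
\begin{equation}\label{eq:new}
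q_{\tilde U}\le C\sigma^4\frac{p\log p}{\rho\lambda^2}\,m .
\end{equation}
Moreover, \eqref{eq:signal} forces $K\log p\le n$, so \eqref{eq:new} implies \eqref{eq:ltc} with the same $C$.
\end{enumerate}
\end{thm}

To compare the bounds, take the spiked example of LTC, in which $D=\lambda_1u_1u_1^T$ and $\sigma$ and $\mu$ are bounded. Suppose that $|\lambda_1|$ and $m$ are of order $p$ and that $\log p\ll n\le p$. Then \eqref{eq:signal} holds with $\ell=\log p$. Bound \eqref{eq:ltc} gives $q_{\tilde U}/m\to0$ in probability when $\rho\gg(n_1+n_2)/p$, whereas \eqref{eq:new} gives it as soon as $\rho\gg\log p/p$.

\section{Discussion}\label{sec:discussion}

Strong and weak consistency both come from inequality \eqref{eq:key} below. With no sampling error it is the separation in Theorem~\ref{thm:strong}. Applied to wrongly ordered pairs of variables, it gives the count in Theorem~\ref{thm:weak}(b). The constants do not depend on $K$ or on the ratio $|\lambda_1/\lambda_K|$, and the two samples need not be independent of each other.

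Like the original theorems, ours concern covariance matrices, the true rank $K$ and unweighted row norms. They do not cover rank correlations, a rank chosen from the data, or the eigenvalue weights in the algorithms of LTC. We have not tried to optimize the constants or the signal condition.

\appendix

\section{Proofs}\label{app:proofs}

We first derive the theorems from three lemmas, and then prove the lemmas. Integrating the tail bound in Assumption~\ref{ass:model} gives
\begin{equation}\label{eq:moments}
\e\,\xi^{2r}\le 2\,r!\,\sigma^{2r},\qquad r=1,2,\dots
\end{equation}
In particular, $\norm{\Sigma_a}_{\max}\le2\sigma^2$ and $\norm{D}_{\max}\le4\sigma^2$.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Put $t=4\sqrt{(c+5)\ell/n}\ge4/n$. Condition \eqref{eq:signal} says that $10\sigma^2t\le\lambda/(12\sqrt\mu\,p)$. Since $\sqrt K\lambda\le\norm{D}_F\le4\sigma^2p$, it follows that
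\begin{equation}\label{eq:t}
t\le 1/(30\sqrt K).
\end{equation}
By Lemma~\ref{lem:entry}, the event
\begin{equation}\label{eq:event}
\norm{\hat D-D}_{\max}\le10\sigma^2t\le\frac{\lambda}{12\sqrt\mu\,p}
\end{equation}
fails with probability at most $5p^2e^{-(c+5)\ell}\le e^{-c\ell}$. On this event, apply \eqref{eq:key} with $F=\hat D-D$ and $W=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
(a) In the directional form, \eqref{eq:moments} gives $0\le v^T\Sigma_av\le2\sigma^2$ for every unit vector $v$. Hence $\lambda\le\norm{D}\le2\sigma^2$. As $K\le p$, $\rho\le1$ and $n_1+n_2\ge2$, the right side of \eqref{eq:ltc} with $C=2$ is at least $m\ge q_{\tilde U}$.

(b) Condition on data satisfying \eqref{eq:event}. Then $\norm{\hat D}_{\max}\le5\sigma^2$ by \eqref{eq:t}. Lemma~\ref{lem:sample} shows that, with conditional probability at least $1-p^{-c}$,
\[
\norm{\tilde D-\hat D}\le45(c+1)\sigma^2\sqrt{p\log p/\rho}.
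\]
Now \eqref{eq:count}, with $F=\hat D-D$ and $W=\tilde D-\hat D$, gives \eqref{eq:new}. Finally, $K\log p\le Knt^2\le n$ by \eqref{eq:t}.
\end{proof}

\begin{lem}[Row comparison]\label{lem:rows}
Let Assumptions~\ref{ass:difference} and~\ref{ass:incoherence} hold. Let $F$ and $W$ be symmetric, with $\norm{F}_{\max}\le\lambda/(12\sqrt\mu\,p)$. Let $V$ be a leading eigenvector matrix of $A=D+F+W$, and put $w_i=\norm{W_{i\cdot}V}$. If $\norm{W}\le\lambda/10$, then
\begin{equation}\label{eq:key}
\norm{V_{i\cdot}}-\norm{V_{j\cdot}}>2\Delta-\frac{5(w_i+w_j)}{4\lambda}\qquad\text{for all } i\le m<j .
\end{equation}
Whatever the size of $W$,
\begin{equation}\label{eq:count}
q_V\le100\,\mu\, m\,\norm{W}^2/\lambda^2 .
\end{equation}
\end{lem}

\begin{proof}
If $\norm{W}>\lambda/10$, then \eqref{eq:count} follows from $q_V\le m$. So assume $\norm{W}\le\lambda/10$. Then $E=F+W$ has norm at most $p\norm{F}_{\max}+\norm{W}\le\lambda/5$, and $\norm{Ax}\ge\frac45\lambda\norm{x}$ on the $K$-dimensional column space of $U$. Write $AV=V\Theta$ with $\Theta$ diagonal. The min--max principle for $A^2$ gives $\norm{\Theta^{-1}}\le5/(4\lambda)$. Thus $V=UH+R$ as in \eqref{eq:identity}, with $\norm{R}\le1/4$, and
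\[
\norm{Hz}=\norm{UHz}=\norm{Vz-Rz}\ge\tfrac34\norm{z}\qquad(z\in\bR^K).
\]
Since $H$ is square, $H^T$ obeys the same bound. Hence $\norm{U_{i\cdot}H}\ge3\Delta$ for $i\le m$, while $U_{j\cdot}H=0$ for $j>m$. Therefore
\[
\norm{V_{i\cdot}}-\norm{V_{j\cdot}}\ge3\Delta-\norm{R_{i\cdot}}-\norm{R_{j\cdot}} .
\]
Assumption~\ref{ass:incoherence} gives $\Delta^2\ge K/(16\mu m)\ge1/(16\mu p)$, so every row of $F$ has norm at most $\sqrt p\,\norm{F}_{\max}\le\lambda\Delta/3$. Consequently every row of $R=(F+W)V\Theta^{-1}$ satisfies $\norm{R_{i\cdot}}\le5\Delta/12+5w_i/(4\lambda)$. This proves \eqref{eq:key}.

Exactly $q_V$ null variables are selected. Pair them one to one with the missed differential variables. For each pair the left side of \eqref{eq:key} is at most zero, so $w_i^2+w_j^2\ge\frac12(8\lambda\Delta/5)^2\ge\lambda^2\Delta^2$. The pairs are disjoint, and summing over them gives
\[
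q_V\lambda^2\Delta^2\le\norm{WV}_F^2\le K\norm{W}^2 .
\]
As $\Delta^2\ge K/(16\mu m)$, this implies \eqref{eq:count}.
\end{proof}

\begin{lem}[Estimation error]\label{lem:entry}
Under Assumption~\ref{ass:model}, if $4/n\le t\le1$, then
\[
\p\big(\norm{\hat D-D}_{\max}>10\sigma^2t\big)\le5p^2e^{-nt^2/16}.
\]
\end{lem}

\begin{proof}
Rescale so that $\sigma=1$. Let $\zeta$ be a coordinate of an observation, or a product of two of its coordinates. By \eqref{eq:moments} and Cauchy--Schwarz, $\e|\zeta|^r\le2\,r!$. So for $|s|\le1/2$,
\[
\e\, e^{s\zeta}\le1+s\,\e\zeta+2\sum_{r\ge2}|s|^r\le\exp(s\,\e\zeta+4s^2).
\]
By Markov's inequality with $s=\pm t/8$, the sample average of $\zeta$ differs from $\e\zeta$ by more than $t$ with probability at most $2e^{-nt^2/16}$. The two samples give $p(p+3)\le5p^2/2$ such averages. If none deviates by more than $t$, every entry of $\hat\Sigma_a-\Sigma_a$ has modulus at most $2(t+t^2)+4/n\le5t$. Here $t^2$ accounts for centering, while the factor $2$ and the term $4/n$ allow for the divisor $n_a-1$.
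\end{proof}

\begin{lem}[Sampling error]\label{lem:sample}
Let $M$ be a fixed symmetric $p\times p$ matrix, $c>0$ and $\log p/p\le\rho\le1$. With probability at least $1-p^{-c}$,
\[
\norm{\rho^{-1}M\circ\Omega-M}\le9(c+1)\norm{M}_{\max}\sqrt{p\log p/\rho}.
\]
\end{lem}

\begin{proof}
We may assume $\norm{M}_{\max}=1$. Put $d=p\rho\ge\log p$ and $k=\lceil(c+1)\log p\rceil\le2(c+1)\log p$. Let $Z$ be the off-diagonal part of $M\circ\Omega-\rho M$. Its entries above the diagonal are independent and centered, with modulus at most $1$ and variance at most $\rho$.

Expand $\e\,\tr(Z^{2k})$ as a sum over closed walks of length $2k$ on $\{1,\dots,p\}$. A walk contributes only if it has no loops and uses each of its edges at least twice. If such a walk visits $j+1$ vertices, it has at least $j$ distinct edges, so $j\le k$ and its contribution is at most $\rho^j$. To specify it, choose the starting vertex ($p$ ways), the $j$ steps that reach a new vertex (at most $\binom{2k}{j}$ ways), those vertices (at most $p^j$ ways), and the endpoints of the other steps (at most $k$ ways each). Hence
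\[
\e\norm{Z}^{2k}\le\e\,\tr(Z^{2k})\le p\sum_{j=1}^k\binom{2k}{j}d^jk^{2k-j}
\le p\big(4k\max(d,k)\big)^k\le p\big(16(c+1)^2d\log p\big)^k .
\]
By Markov's inequality, $\norm{Z}>7(c+1)\sqrt{d\log p}$ has probability at most $p(16/49)^k\le pe^{-k}\le p^{-c}$. The diagonal part of $M\circ\Omega-\rho M$ has norm at most $1\le2\sqrt{d\log p}$. Add the two bounds and divide by $\rho$.
\end{proof}

\section{Additional results about the hypotheses}\label{app:examples}

The first example shows that \eqref{eq:side} cannot take the place of \eqref{eq:signal} when $\sigma$ controls only the coordinates.

\begin{prop}
There is a sequence of Gaussian models with $n_1=n_2=n\to\infty$, $K=1$, $\rho=1$ and $\Omega_{ii}=0$ with the following properties. Assumptions~\ref{ass:model}--\ref{ass:incoherence} hold with $\sigma^2=2$ and $\mu=1$. For every fixed $C_1$, condition \eqref{eq:side} holds for large $n$. For every fixed $C$, bound \eqref{eq:ltc} fails with probability tending to one.
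\end{prop}

\begin{proof}
Let $m=n^8$, $b=n^6$ and $p=m+b$. Let $u$ and $v$ be the indicator vectors of the first $m$ and the last $b$ coordinates, scaled to unit length. Draw independent samples from the laws of
\[
x=\sqrt b\,(gu+hv),\qquad y=\sqrt b\,h'v,
\]
where $g,h,h'$ are independent standard normal variables. Every coordinate has variance at most $1$, and $D=b\,uu^T$. Also $\lambda=\norm{\Sigma_a}=b$ and $\tau(\Sigma_a)\le2$. This verifies the assumptions and \eqref{eq:side}.

Write $S_{gh}$ for the sample covariance of $g$ and $h$, and similarly for other pairs. The matrix $\tilde D/b$ preserves the span of $u$ and $v$, on which it acts as
\[
\begin{pmatrix}(1-1/m)S_{gg}&S_{gh}\\ S_{gh}&(1-1/b)(S_{hh}-S_{h'h'})\end{pmatrix}.
\]
This matrix tends to $\mathrm{diag}(1,0)$ in probability. On the orthogonal complement only the deleted diagonal contributes, and its norm tends to zero in probability. So, with probability tending to one, the leading eigenvector is proportional to $u+\alpha v$ with $\alpha=(1+o_P(1))S_{gh}$. Since $\sqrt n\,S_{gh}$ is asymptotically standard normal, $\p(|\alpha|>1/n)\to1$. On this event $|\alpha|/\sqrt b>1/\sqrt m$, so all null variables outrank all differential ones and $q_{\tilde U}=b=n^6$. The right side of \eqref{eq:ltc} is $8Cpnm/b^2=O(n^5)$.
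\end{proof}

The second example explains the parameter $\ell$ in Theorem~\ref{thm:strong}. Take $p=2$ and independent Gaussian samples of size $n$, with $\Sigma_2=I$ and $\Sigma_1=I+\mathrm{diag}(\beta/\sqrt n,0)$. For a large fixed $\beta$ and all large $n$, condition \eqref{eq:signal} holds with $\ell=\log p$, $\mu=1$ and $\sigma^2=4$, and Assumption~\ref{ass:model} holds even in its directional form. By the central limit theorem, $\sqrt n\,\hat D$ converges in law to a Gaussian matrix with full support among symmetric $2\times2$ matrices. With probability bounded away from zero it therefore lies near $\mathrm{diag}(0,1)$, and then the null variable has the larger score. So, if $n$ is unrestricted, the choice $\ell=\log p$ cannot guarantee a failure probability of order $n^{-c}$.

\end{document}
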